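# The Number of Episodes Required for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to learn about a target policy from a behavior policy when the dynamics are unknown and the state space is arbitrarily large. Let $D$ measure the divergence between the actions of the two policies over an episode, and let $K\le D$ measure the divergence between the state trajectories they induce. We prove that, when $K$ accumulates in small steps, the minimax error falls from its trivial value to zero at

$$n=\exp\{(1+o(1))\,K\kappa\coth\kappa\}\ \text{ episodes},\qquad \cosh\kappa=D/K.$$

For $D\gg K$ this is roughly $(2D/K)^K$, whereas ordinary and weighted importance sampling need at least $e^{(1-o(1))D}$. The threshold is attained by explicit signed weights computed from the importance sampling ratios alone. They give a version of linear TD(λ) that converges w.p.1 for every choice of features and approaches the on-policy solution at this sample size. For finding the best policy in a large class, we show that adaptive exploration cannot improve the worst-case exponent obtained with random behavior. Our results concern episodes of bounded length.

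---

Precup, Sutton and Dasgupta (2001) made linear TD(λ) sound under off-policy training by multiplying its updates by products of importance sampling ratios. The variance of these products is exponential in the length of the episode. They suggested cutting episodes or macro-actions short, and they hoped that weighted importance sampling would help. This leaves a basic question: how much of the cost belongs to the product, and how much to the problem?

The product charges for every difference in actions, although actions matter only through their consequences. Consider a walker that chooses left or right and moves in the chosen direction with probability $(1+\omega)/2$, for small $\omega$. Under random behavior, one episode of length $T$ in $2^T$ agrees with a given deterministic target. Yet the two distributions of state trajectories differ by only about $\omega^2T/2$ nats. Importance sampling typically needs a sample size exponential in the relative entropy (Chatterjee & Diaconis, 2018), so a learner who knew the dynamics could save enormously by reweighting state trajectories. We ask how much of this saving is available without that knowledge.

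Existing methods do not settle this. The classical model-free bounds are exponential in the number of decisions (Kearns, Mansour & Ng, 2000; Jiang & Li, 2016). Gradient TD avoids the product (Sutton et al., 2009), but its limit can be arbitrarily poor (Kolter, 2011). Emphatic TD retains products of ratios (Sutton, Mahmood & White, 2016). Marginalized and conditional importance sampling replace the product by a conditional expectation, which must be learned from repeated states or with a suitable function class (Liu et al., 2018; Xie, Ma & Wang, 2019; Rowland et al., 2020; van der Laan & Kallus, 2026). Bossens and Thomas (2022) drop the ratios of states that have been identified as unimportant.

The closest work expands values in powers of the difference between policies (Tang, Valko & Munos, 2020). Farias et al. (2022) showed that such expansions have small bias when the effect of the actions on the transitions is small. Cortez-Rodriguez, Eichhorn and Yu (2023) use truncated products when the outcome is exactly a low-degree polynomial of the actions. We start from the same expansion, but we let the total effect grow without bound and find the optimal way to sum the series. Our use of complex analysis follows work on population recovery (Moitra & Saks, 2013; Polyanskiy, Suresh & Wu, 2017).

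## 1. Notation and Main Result

We consider a finite Markov decision process (MDP) with independent episodes $s_0,a_0,r_1,\ldots,r_T,s_T$. The state includes the time, and shorter episodes are padded. Rewards satisfy $|r_{t+1}|\le\bar r_t$ for constants with $\sum_t\bar r_t\le1$. Actions are generated by a behavior policy $b$, with $b(s,a)>0$ wherever the target policy has $\pi(s,a)>0$. The value of the target is $J=E_\pi\sum_t r_{t+1}$.

Let $p_\pi$ and $p_b$ be the state-to-state transition probabilities of the two policies, and put

$$\rho_t=\frac{\pi(s_t,a_t)}{b(s_t,a_t)},\qquad \zeta_t=\rho_t-1,\qquad \xi_t=\frac{p_\pi(s_t,s_{t+1})}{p_b(s_t,s_{t+1})}-1 .$$

The learner observes $\zeta_t$ but does not know $\xi_t$. Both have mean zero under $b$ given $s_t$, and

$$\xi_t=E_b[\zeta_t\mid s_t,s_{t+1}].$$

The class $\mathcal C(T,D,K,\eta)$ consists of all MDPs and policy pairs for which, w.p.1 under $b$,

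$$\sum_t E_b[\zeta_t^2\mid s_t]\le 2D, \tag{1}$$

$$\sum_t E_b[\xi_t^2\mid s_t]\le 2K, \tag{2}$$

$$\sum_t E_b\big[|\xi_t|^3\mid s_t\big]\le \eta K. \tag{3}$$

The factors of 2 are chosen so that $D$ and $K$ correspond to relative entropies when the ratios are near one. A small $\eta$ means that the divergence accumulates gradually. The walker has $D=T/2$, $K=\omega^2T/2$ and $\eta=2\omega$.

Let $\mathcal R_n=\inf_{\hat J}\sup_{\mathcal C}E|\hat J-J|$. The infimum is over all estimators that know both policies and see $n$ complete episodes. Guessing zero shows that $\mathcal R_n\le1$. Define

$$L=K\kappa\coth\kappa,\qquad\text{where }\cosh\kappa=D/K,$$

with $L=K$ when $D=K$.

**Theorem 1** *Consider any sequence of classes with*

$$K\to\infty,\qquad K\le D\le T/2,\qquad \eta\to0,\qquad \eta\sqrt{T/K}\to\infty. \tag{4}$$

*Fix $\delta\in(0,1)$. If $n\ge e^{(1+\delta)L}$, then $\mathcal R_n\to0$. If $n\le e^{(1-\delta)L}$, then $\mathcal R_n\to1$.*

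We prove the first assertion in Section 2 and the second in Section 4. The last condition in (4) only ensures that the class is large enough for the lower bound.

Since $L=D\kappa/\sinh\kappa$, we have $K<L<D$ whenever $K<D$. At $K=D$ the threshold is that of Chatterjee and Diaconis. As $D/K\to\infty$,

$$L=K\big(\log(2D/K)+o(1)\big).$$

In this regime the disagreement in actions enters only the base of the sample size, and the disagreement in consequences sets the exponent.

## 2. Bias and Variance Bounds

For a set $I$ of time steps and a complex number $z$, define

$$W_I(z)=\prod_{t\in I}\rho_t\prod_{t\notin I}(1+z\zeta_t).$$

At $z=1$ this is the usual correction product. We will extrapolate to $z=1$ from smaller values of $z$, where the variance is lower.

**Theorem 2** *Assume (1)–(3). Let $\psi\in[-1,1]$ be a function of the state trajectory and of the pairs $(a_t,r_{t+1})$, $t\in I$. The polynomial $F(z)=E_b[W_I(z)\psi]$ satisfies $F(1)=E_\pi\psi$ and*

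$$|F(z)|\le\exp\Big(K\min\big\{|z|^2,\ (\operatorname{Im}z)^2+\eta|z|^3\big\}\Big). \tag{5}$$

*Moreover,*

$$E_b|W_I(z)|^2\le(1+2D)^{|I|}e^{2D|z|^2}. \tag{6}$$

*Both bounds also hold for any initial segment of the episode.*

**Proof:** The value of $F(1)$ is the importance sampling identity.

We use the following fact. Suppose $X_t\ge0$ depends on transition $t$, that $E_b[X_t\mid s_t]\le e^{c_t(s_t)}$, and that $\sum_tc_t(s_t)\le C$ w.p.1. Then $E_b\prod_tX_t\le e^C$, because the partial products of $X_te^{-c_t(s_t)}$ form a supermartingale.

Inequality (6) follows from this fact and (1), since

$$E_b[|1+z\zeta_t|^2\mid s_t]=1+|z|^2E_b[\zeta_t^2\mid s_t],\qquad E_b[\rho_t^2\mid s_t]\le1+2D.$$

Given the state trajectory, the pairs $(a_t,r_{t+1})$ are independent, with laws depending only on $(s_t,s_{t+1})$. Conditioning on the states therefore gives

$$|F(z)|\le E_b\prod_{t\in I}(1+\xi_t)\prod_{t\notin I}|1+z\xi_t|.$$

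For complex $w=x+iy$ we have

$$|1+w|\le1+x+\tfrac12|w|^2,\qquad |1+w|\le 1+x+\tfrac12y^2+|w|^3 .$$

The first inequality is $2|1+w|\le1+|1+w|^2$. It implies the second when $|w|>1/2$. When $|w|\le1/2$, use $|1+w|\le1+x+y^2/(2+2x)$ and $1/(1+x)\le1+2|x|$.

Now take $w=z\xi_t$. The linear term has conditional mean zero, so the fact above, with (2) and (3), gives (5). ∎

**Definition 1** An *$(\varepsilon,V)$-rule* is a linear functional $\ell$ on real polynomials such that, for all $F$ and $W_I$ as in Theorem 2,

$$|\ell(F)-F(1)|\le\varepsilon,\qquad E_b[\ell(W_I)^2]\le(1+2D)^{|I|}V.$$

By linearity, $\ell(W_I)\psi$ then estimates $E_\pi\psi$ with bias at most $\varepsilon$.

To construct the optimal rule, suppose $D>K$ and put

$$q=e^{-\kappa},\qquad A=\frac{K(1+q^2)}{2(1-q^2)^2},\qquad z(v)=\frac{v-q^2/v}{1-q^2},$$

$$M(v)=\exp\{A(v^2-1)+Aq^2(v^{-2}-1)\}.$$

For a polynomial $F$, take the Laurent expansion

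$$M(v)F(z(v))=\sum_{j=-\infty}^\infty G_jv^j\qquad(v\ne0).$$

Because $M(1)=z(1)=1$, the coefficients sum to $F(1)$. Our rule is the partial sum

$$\ell_m(F)=\sum_{j\le m}G_j. \tag{7}$$

It can be tabulated in advance. If $N$ and $N'$ are independent Poisson variables with means $A$ and $Aq^2$, then $M(v)=Ev^{2N-2N'}$, and so

$$\ell_m(z^j)=(1-q^2)^{-j}\sum_{i=0}^j\binom ji(-q^2)^i\Pr\{2N-2N'\le m-j+2i\}.$$

**Theorem 3** *Let $0<\delta\le1$ and $m=\lceil(1+\delta)K\coth\kappa\rceil$. Then $\ell_m$ is an $(\varepsilon,V)$-rule with*

$$\varepsilon=\frac{4\coth\kappa}{\delta}\exp\Big\{-K\Big(\frac{\delta^2}8-3\eta\coth^3\kappa\Big)\Big\},\qquad V=\frac{e^{(1+\delta)L+\kappa}}{1-e^{-\kappa}}.$$

**Proof:** We bound the variance on a circle inside the unit circle and the bias on a circle outside it.

On the circle $v=\sqrt q\,e^{i\varphi}$, the identity $D=K(1+q^2)/(2q)$ gives

$$D|z(v)|^2=A(1+q^2-2q\cos2\varphi)=-\log|M(v)|.$$

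By (6), therefore, $E_b|M(v)W_I(z(v))|^2\le(1+2D)^{|I|}$ at every point of this circle. Let $\hat G_j$ be the Laurent coefficients of $M(v)W_I(z(v))$. Parseval's identity gives

$$\sum_jq^jE_b\hat G_j^2\le(1+2D)^{|I|}.$$

By Cauchy–Schwarz,

$$E_b[\ell_m(W_I)^2]\le(1+2D)^{|I|}\sum_{j\le m}q^{-j}=(1+2D)^{|I|}\frac{e^{m\kappa}}{1-q}.$$

Since $m\kappa\le(1+\delta)L+\kappa$, this proves the claim about $V$.

On the circle $v=Re^{i\varphi}$, with $R>1$, we have

$$\log|M(v)|=\log M(R)-\frac{K(1+q^2)(R^2+q^2R^{-2})}{(1-q^2)^2}\sin^2\varphi,$$

$$K(\operatorname{Im}z(v))^2=\frac{K(R+q^2/R)^2}{(1-q^2)^2}\sin^2\varphi.$$

Cauchy–Schwarz gives $(R+q^2/R)^2\le(1+q^2)(R^2+q^2R^{-2})$, so these two quantities sum to at most $\log M(R)$. Also $|z(v)|\le R\coth\kappa$. By (5) and Cauchy's coefficient estimate,

$$|F(1)-\ell_m(F)|\le\sum_{j>m}|G_j|\le\frac{M(R)R^{-m}}{R-1}\exp(\eta KR^3\coth^3\kappa).$$

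Take $R=e^u$ with $u=\delta/(4\coth\kappa)\le1/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log M(R)\le uK\coth\kappa+2u^2K\coth^2\kappa.$$

Hence $M(R)R^{-m}\le e^{-\delta^2K/8}$. The bounds $R-1\ge u$ and $R^3\le3$ finish the proof. ∎

**Proof of the first assertion of Theorem 1:** Average the quantity

$$\sum_t r_{t+1}\,\ell(W_{\{t\}}) \tag{8}$$

over the episodes. Since $\sum_t\bar r_t\le1$, this quantity has bias at most $\varepsilon$ and second moment at most $(1+2D)V$. Thus

$$\mathcal R_n\le\varepsilon+\sqrt{(1+2D)V/n}.$$

Fix $\kappa_0>0$ with $\kappa_0\coth\kappa_0\le1+\delta/4$. Increase $D$, if necessary, so that $\kappa\ge\kappa_0$. This enlarges the class and multiplies $L$ by at most $1+\delta/4$.

Apply Theorem 3 with $\delta/4$. Then $\varepsilon\to0$, and both $\kappa$ and $\log(1+2D)$ are $o(L)$. In terms of the original $L$,

$$\log\big((1+2D)V\big)\le\big((1+\delta/4)^2+o(1)\big)L.$$

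As $(1+\delta/4)^2<1+\delta$, we get $\mathcal R_n\to0$. ∎

The estimator (8) uses only ratios and rewards. The states in (2) and (3) may therefore be hidden from the learner.

Condition (3) affects only the constant in the exponent. Without it, let $\ell(F)$ be the sum of the Taylor coefficients of $F$ through degree $m=\lceil6K+\log_2(1/\varepsilon)\rceil$. The first bound in (5), on $|z|=2$, gives bias at most $e^{4K}2^{-m}\le\varepsilon$. The Parseval argument on $|z|^2=K/D$ gives $V=(m+1)(D/K)^me^{2K}$. For fixed $\varepsilon$ this is at most $e^{(8+o(1))L}$.

## 3. Incremental Implementation and Convergence

We now learn action values $Q_\theta(s,a)=\theta^\top\phi(s,a)$, with arbitrary features $\phi\in\mathbb R^d$ of norm at most one. Write $\phi_t=\phi(s_t,a_t)$ and $\|Q\|_\pi^2=T^{-1}E_\pi\sum_{t<T}Q(s_t,a_t)^2$. For $\gamma,\lambda\in[0,1]$, the λ-return is

$$R_j^\lambda=\sum_{t=j}^{T-1}(\gamma\lambda)^{t-j}r_{t+1}+\gamma(1-\lambda)\sum_{t=j+1}^{T-1}(\gamma\lambda)^{t-j-1}\theta^\top\phi_t .$$

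The mean increment of on-policy TD(λ) has the form

$$\frac1T E_\pi\sum_{j<T}(R_j^\lambda-\theta^\top\phi_j)\phi_j=y-H\theta. \tag{9}$$

Let $\beta=\gamma(1-\lambda)\sum_{i=0}^{T-2}(\gamma\lambda)^i\le1$. Applying Cauchy–Schwarz at each time lag gives

$$x^\top Hx\ge(1-\beta)\|Q_x\|_\pi^2. \tag{10}$$

Figure 1 gives our algorithm. Its traces are polynomials in $z$. With $\ell(F)=F(1)$ and $\varepsilon=0$ it is the algorithm of Precup, Sutton and Dasgupta, with the first action also corrected.

> On every episode:
>
> 1. Set $w(z)=1$ and $u(z)=0\in\mathbb R^d$.
> 2. For $t=0,\ldots,T-1$, compute in order
>
> $$\Delta_t=\rho_t\Big[(r_{t+1}-\theta^\top\phi_t)\,\ell(w)\,\phi_t+\gamma\big(\lambda r_{t+1}+(1-\lambda)\theta^\top\phi_t\big)\,\ell(u)\Big],$$
>
> $$u\leftarrow\gamma\lambda(1+z\zeta_t)u+\rho_tw\phi_t,\qquad w\leftarrow(1+z\zeta_t)w.$$
>
> 3. Set $\theta\leftarrow\theta+\alpha\big(T^{-1}\sum_t\Delta_t-3\varepsilon\theta\big)$.

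*Figure 1. Extrapolated TD(λ) with an $(\varepsilon,V)$-rule $\ell$, applied to vectors coordinatewise.*

A step takes $O(Td)$ arithmetic operations with rule (7), and $O(md)$ with the Taylor rule.

**Theorem 4** *Suppose $0<\varepsilon\le1\le V$, and let $\Gamma=(1+2D)^2V$.*

*(a) If the step sizes are positive, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then $\theta_n$ converges w.p.1 to a deterministic limit $\theta_\infty$.*

*(b) If $\theta_0=0$ and $\alpha_n=2/(\varepsilon(n+n_0))$, with $n_0=100\Gamma/\varepsilon^2$, then*

$$E\|\theta_n-\theta_\infty\|^2\le\frac{200\,\Gamma(1+\|\theta_\infty\|)^2}{\varepsilon^2(n+n_0)}.$$

*(c) If $\beta<1$ and $\theta^*$ is an on-policy solution, $H\theta^*=y$, then $\|\theta_\infty\|\le1+6\|\theta^*\|$ and*

$$\|Q_{\theta_\infty}-Q_{\theta^*}\|_\pi\le\frac{1+5\|\theta^*\|}{2}\sqrt{\frac{\varepsilon}{1-\beta}}.$$

**Proof:** By induction, at the start of step $t$,

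$$w=\prod_{i<t}(1+z\zeta_i),\qquad u=\sum_{j<t}(\gamma\lambda)^{t-j-1}\rho_j\phi_j\prod_{i<t,\ i\ne j}(1+z\zeta_i).$$

The algorithm thus multiplies each term of (9) involving times $j\le t$ by $\ell(W_{\{j,t\}})$, with the product stopped after step $t$.

Write $T^{-1}\sum_t\Delta_t=\hat y-\hat H\theta$. The maximal norms of the reward terms in (9) sum to at most 1. Those of the matrix terms sum to at most $1+\beta\le2$. Testing against unit vectors in Definition 1, and using Minkowski's inequality, gives

$$\|E\hat y-y\|\le\varepsilon,\quad\|E\hat H-H\|\le2\varepsilon,\quad E\|\hat y\|^2\le\Gamma,\quad E\|\hat H\|^2\le4\Gamma.$$

By (10), the matrix $H'=E\hat H+3\varepsilon I$ satisfies

$$x^\top H'x\ge(1-\beta)\|Q_x\|_\pi^2+\varepsilon\|x\|^2. \tag{11}$$

Put $\theta_\infty=H'^{-1}E\hat y$ and $x_n=\theta_n-\theta_\infty$. Since $E\|\hat H+3\varepsilon I\|^2\le25\Gamma$, expanding the square gives

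$$E\big[\|x_{n+1}\|^2\mid x_n\big]\le(1-2\varepsilon\alpha_n+50\Gamma\alpha_n^2)\|x_n\|^2+C\alpha_n^2,$$

where $C=2\Gamma(1+5\|\theta_\infty\|)^2$. By the almost-supermartingale theorem of Robbins and Siegmund (1971), w.p.1 $\|x_n\|^2$ converges and $\sum\alpha_n\|x_n\|^2<\infty$. This proves (a).

With the step sizes in (b), the coefficient of $\|x_n\|^2$ is at most $1-2/(n+n_0)$. Induction gives

$$(n+n_0)E\|x_n\|^2\le\max\{4C/\varepsilon^2,\ n_0\|\theta_\infty\|^2\},$$

which proves (b).

For (c), let $x=\theta_\infty-\theta^*$. Then

$$H'x=(E\hat y-y)-(E\hat H-H)\theta^*-3\varepsilon\theta^*,$$

so (11) implies

$$(1-\beta)\|Q_x\|_\pi^2+\varepsilon\|x\|^2\le\varepsilon(1+5\|\theta^*\|)\|x\|.$$

Dropping the first term gives $\|x\|\le1+5\|\theta^*\|$. Maximizing over $\|x\|$ gives the bound on $\|Q_x\|_\pi$. ∎

Under (4), the bias of the rule used in Section 2 is eventually below $1/K$, so we may take $\varepsilon=1/K$. If $\|\theta^*\|$ and $1/(1-\beta)$ stay bounded, the algorithm then learns the on-policy solution with vanishing error from $e^{(1+\delta)L}$ episodes.

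This exponent is optimal. The problems of the next section have only a terminal reward, and with one constant feature and $\gamma=\lambda=1$ their on-policy solution is $\theta^*=J$.

## 4. A Matching Lower Bound

We need a reward that is nearly certain under the target policy, yet almost unpredictable from the behavior policy's actions. We use Mehler's formula for the orthonormal Hermite functions $e_j$ of $L^2(\mathbb R)$. For $u>0$,

$$\sum_{j\ge0}e^{-ju}e_j(x)e_j(x')=\frac{\exp\{-\frac12(x^2+x'^2)\coth u+xx'/\sinh u\}}{\sqrt{\pi(1-e^{-2u})}}. \tag{12}$$

**Theorem 5** *Fix $\delta\in(0,1/8)$. Let $X,X'$ be jointly standard normal with correlation $1/\cosh\nu$. Let $\mu\to\infty$, with $\nu$ bounded away from zero. There are functions $g:\mathbb R\to[-1,1]$ that tend to one uniformly on $|x-\mu|\le\delta\mu$ and eventually satisfy*

$$E[g(X)g(X')]\le\exp\{-(1-4\delta)\tfrac12\mu^2\nu\coth\nu\}.$$

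**Proof:** Write $g(x)=G(x\sqrt{\coth\nu})$. The density of $\sqrt{\coth\nu}\,(X,X')$ is $(2\pi)^{-1}$ times the numerator of (12) at $u=\nu$. Hence

$$E[g(X)g(X')]\le\sum_je^{-j\nu}\langle G,e_j\rangle^2. \tag{13}$$

Put $k=\frac12\mu^2\coth\nu$ and $m=\lceil(1-3\delta)k\rceil$. Let $G_0$ be the indicator of $[(1-\delta)\sqrt{2k},(1+\delta)\sqrt{2k}]$, and let $P$ be its projection onto $e_0,\ldots,e_{m-1}$. We show that $P$ is uniformly small.

For every $u>0$, the diagonal of (12) gives

$$S(x):=\sum_{j<m}e_j(x)^2\le\frac{\exp\{(1-3\delta)ku-x^2\tanh(u/2)\}}{\sqrt{\pi(1-e^{-2u})}}.$$

Taking $u=1/k$ shows that $\sup_xS(x)=O(\sqrt k)$.

On the support of $G_0$ we have $x^2\ge2(1-2\delta)k$. Choose a fixed $u$ so small that $2(1-2\delta)\tanh(u/2)>(1-3\delta)u$. This shows that $S$ is exponentially small in $k$ on that support. By Cauchy–Schwarz,

$$\|P\|_\infty\le\sup_x\sqrt{S(x)}\int G_0\sqrt S\ \longrightarrow\ 0.$$

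Take $G=(G_0-P)/(1+\|P\|_\infty)$. It is bounded by one, tends to one on the support of $G_0$, and is orthogonal to $e_j$ for $j<m$. The right side of (13) is therefore at most

$$e^{-m\nu}\|G_0\|_2^2\le2\delta\sqrt{2k}\,e^{-(1-3\delta)k\nu},$$

which is eventually below $e^{-(1-4\delta)k\nu}$. ∎

**Proof of the second assertion of Theorem 1:** Fix $\delta\in(0,1/8)$. Since $\delta$ is arbitrary, it suffices to treat $n\le e^{(1-7\delta)L}$. By passing to subsequences, we may assume that $D/K\to\infty$ (case A) or that $D/K$ is bounded (case B).

*Actions and their effects.* Let $U$ be standard normal. Let $h$ be an odd function with finitely many values and $Eh(U)^2=1$, and put $c=E[Uh(U)]$. The actions are the values of $h$. In every state, $b$ is the law of $h(U)$ and

$$\pi(a)=(1+\chi a)b(a),\qquad\chi=\sqrt{2D/T}.$$

This is a policy whenever $\chi\|h\|_\infty\le1$, and (1) holds with equality.

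On receiving $a_t$, the environment draws $U_t$ from the normal law conditioned on $h(U_t)=a_t$. It records

$$Y_t=\omega U_t+\sqrt{1-\omega^2}\,Z_t,$$

where $Z_t$ is an independent standard normal. For now, let the state be the list of recorded values. Then $\xi_t=\chi E_b[h(U_t)\mid Y_t]$.

Conditioning on $Y_t$ multiplies the Hermite polynomial of degree $j$ by $\omega^j$. As $h$ is odd,

$$T\,E_b\xi_t^2\le2D\big(c^2\omega^2+(1-c^2)\omega^6\big).$$

Under $\pi$ the $Y_t$ are independent, with mean $\chi c\omega$ and second moment one. Thus $X=T^{-1/2}\sum_tY_t$ has variance at most one and mean $\mu$, where $\mu^2/2=Dc^2\omega^2$. Define $\nu$ by $\cosh\nu=\omega^{-2}$.

*Case A.* Take $h=\operatorname{sign}$ and $\omega^2=(1-\delta)K/(c^2D)\to0$. Then (2) eventually holds. Since $|E_b[h(U_t)\mid Y_t]|\le\omega|Y_t|/\sqrt{1-\omega^2}$, we have

$$T\,E_b|\xi_t|^3=O(K\sqrt{K/T}),$$

so (3) eventually holds by (4). Here $\mu^2/2=(1-\delta)K$ and $\nu/\kappa\to1$.

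*Case B.* Take a fixed $h$ that approximates the identity well enough that $c\ge\sqrt{1-\delta}$, and take $\omega^2=(1-\delta)K/D$. Then (2) holds. As $\chi=O(\sqrt{K/T})\to0$, the target is eventually a policy, and (3) follows from $|\xi_t|\le\chi\|h\|_\infty$ and (4). Here $\mu^2/2\ge(1-2\delta)K$ and $\nu\ge\kappa$.

In both cases $\mu\to\infty$, $\nu$ is bounded away from zero, and eventually $\frac12\mu^2\nu\coth\nu\ge(1-2\delta)L$.

*Rewards.* Take $g$ from Theorem 5. Form two problems whose only reward is a terminal $\pm1$, with mean $g(X)$ in the first and $-g(X)$ in the second. By Chebyshev's inequality, their values tend to $1$ and $-1$.

Let $f(\mathbf a)=E[g(X)\mid\mathbf a]$, where $\mathbf a$ is the action sequence. Let $X'$ be formed from the same $U_t$ as $X$, with fresh $Z_t$. Under $b$, the pair $X,X'$ is jointly standard normal with correlation $\omega^2$. By Jensen's inequality and Theorem 5,

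$$E_bf^2\le E_b\big(E[g(X)\mid U_0,\ldots,U_{T-1}]^2\big)=E_b[g(X)g(X')]\le e^{-(1-6\delta)L}. \tag{14}$$

*Finitely many states.* Record only the cell containing $Y_t$ in a finite partition of the line, and replace $g(X)$ by $E_b[g(X)\mid s_T]$. Conditions (2) and (3) persist by Jensen's inequality.

As the partition is refined, the new mean reward converges to the old one in $L^2$ under $b$. There are finitely many action sequences, each with positive probability, so $f$ converges uniformly. A fine enough partition therefore preserves the limiting values and preserves (14) up to a factor of two.

*Hiding the states.* We use random relabeling, as in Sekhari et al. (2021) and Foster et al. (2022). On entering a state, the environment draws an independent uniform index from $\{1,\ldots,B\}$. The observed state is the image of the pair (state, index) under a bijection onto a fixed set of labels, with one bijection for each time. Every choice of bijections gives a finite MDP with the same $\zeta_t$, $\xi_t$ and value.

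Choose the bijections uniformly at random. With probability at least $1-Tn^2/B$, no index is drawn twice at the same time step. Given this event, each label is uniform among those not yet used at that time step, whatever else has happened. For large $B$, the observed states can thus be replaced by independent noise, at an arbitrarily small cost in total variation.

*Conclusion.* Only actions and rewards remain. Compare either problem with one whose terminal reward is a fair coin. The $\chi^2$-divergence is $E_bf^2$ for one episode, and hence

$$(1+E_bf^2)^n-1\to0$$

for $n\le e^{(1-7\delta)L}$ episodes. The total variation distance between the data from the two problems tends to zero, while their values tend to $1$ and $-1$. Every estimator therefore has average error at least $1-o(1)$ over these problems. ∎

## 5. Learning About Many Policies at Once

A main purpose of off-policy learning is to learn about many policies from one stream of experience. One might expect that choosing the behavior adaptively would lower the cost. In the worst case it does not change the exponent.

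Suppose there are two actions and $b$ is uniform, so that every target satisfies (1) with $D=T/2$. Then $L=(1+o(1))K\log(T/K)$. Let $\Pi$ be a known set of at most $2^T$ policies, each satisfying (2) and (3).

**Theorem 6** *Assume (4) with $D=T/2$, and fix $\delta\in(0,1)$.*

*(a) From $e^{(1+\delta)L}$ episodes of $b$, all the values of policies in $\Pi$ can be estimated within $o(1)$, with probability tending to one.*

*(b) Suppose a learner chooses its actions adaptively for at most $e^{(1-\delta)L}$ episodes and then outputs any policy. On some such problem its output has expected value at most $o(1)$, while a policy in $\Pi$ has value $1-o(1)$.*

**Proof:** For (a), use the rule from the proof of Theorem 1. Divide the episodes into $16T$ groups of size at least $K(1+2D)V$. This is possible because $\log T=o(L)$. For each policy, take the median of the group averages of (8).

A group average deviates from its mean by more than $2/\sqrt K$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-2T}$. A union bound over $\Pi$ proves (a).

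For (b) we hide a direction, as in lower bounds for nonlinear bandits (Huang et al., 2021). As before, it suffices to treat $n\le e^{(1-7\delta)L}$ for small $\delta$. Take the first problem of case A, where now $\chi=1$. Choose $x\in\{\pm1\}^T$ uniformly, and let the environment respond to $x_ta_t$ in place of $a_t$. Let $\Pi$ consist of the $2^T$ fixed action sequences. Each satisfies (2) and (3), and the sequence $x$ has value $1-o(1)$.

Regard one run of the output policy as episode $n+1$. The relabeling argument also holds under adaptive actions, so we may treat the observed states as the learner's own random noise.

Let $P_x$ be the law of the actions and rewards. An episode with actions $\mathbf a$ has mean reward $f(x\mathbf a)$, with the product taken coordinatewise. Let $P_0$ be the law when all terminal rewards are fair coins. Let $P'_x$ agree with $P_x$, except that the reward is fair whenever $|f(x\mathbf a)|>1/2$.

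Under $P_0$ the actions $\mathbf a^i$ of episode $i$ are independent of $x$, so $x\mathbf a^i$ is uniform. We have $-\frac12\log(1-f^2)\le f^2$ for $|f|\le1/2$. The chain rule and (14) give

$$E_x\,\mathrm{KL}(P_0\,\|\,P'_x)\le(n+1)E_bf^2\to0.$$

Averaged over $x$, the probability under $P_0$ that some episode has $|f(x\mathbf a^i)|>1/2$ is at most $4(n+1)E_bf^2\to0$. By Pinsker's inequality, that probability also tends to zero under $P'_x$.

The laws $P_x$ and $P'_x$ can be coupled to agree until such an episode occurs. Hence $P_x$ approaches $P_0$ in total variation, on average over $x$. The expected reward of episode $n+1$ therefore tends to zero. ∎

## 6. On the Limits of Weighted Importance Sampling Methods

Weighted importance sampling keeps its estimate within the range of the observed returns. Precup, Sutton and Dasgupta used this property to show that its variance vanishes, and Mahmood, van Hasselt and Sutton (2014) extended the method to linear function approximation. The same property prevents it from reaching the threshold of Theorem 1.

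**Definition 2** An estimator is an *averaging estimator* if, on problems with only a terminal reward, it has the form $\sum_iw_iR_i$. Here $R_i$ is the return of episode $i$, the weights depend on the states and actions of all episodes but not on the rewards, and $E_b\sum_i|w_i|\le C$ for a fixed constant $C$.

Ordinary, weighted, per-decision and clipped importance sampling all have this form.

**Theorem 7** *Assume (4) and fix $\delta\in(0,1)$. If $n\le e^{(1-\delta)D}$, then every averaging estimator has worst-case error at least $1-o(1)$ over $\mathcal C(T,D,K,\eta)$.*

**Proof:** It suffices to treat $n\le e^{(1-6\delta)D}$ for small $\delta$. Use the construction of Section 4, with rewards in $\{0,1\}$ and with $g$ the indicator of $[(1-\delta)\mu,\infty)$. Then $J\to1$.

Given the actions, $X$ has bounded variance and mean $\omega\bar U$, where

$$\bar U=T^{-1/2}\sum_tE[U_t\mid a_t].$$

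Under $b$, the variable $\bar U$ is sub-Gaussian. Its variance parameter is $c^2$ in case A, where $E[U_t\mid a_t]=ca_t$, and is 1 in case B, by Jensen's inequality. Since $\mu/\omega=c\sqrt{2D}$, in both cases

$$\Pr\{\omega\bar U>(1-2\delta)\mu\}\le e^{-(1-5\delta)D}.$$

With probability tending to one, no episode has $\omega\bar U>(1-2\delta)\mu$ and no index is repeated. Condition on this event and on all observed states and actions. For a fine enough partition, Chebyshev's inequality shows that each $R_i$ has mean $O(\mu^{-2})$.

The expectation of $|\sum_iw_iR_i|$ over the event is thus $O(C\mu^{-2})\to0$. The estimate tends to zero in probability, while $J\to1$. ∎

Whenever $D/K$ stays bounded away from one, averaging estimators therefore need exponentially more episodes than rule (7). Reweighting at the optimal sample size requires large weights that cancel.

Three questions remain open. We have not found the sharp constant when individual transitions are decisive, so that $\eta$ is not small. Our proofs need (1)–(3) on every trajectory, and we have not determined how far this can be relaxed. Finally, the optimal rule uses $O(T)$ eligibility traces, and we do not know whether a bounded number can attain the same threshold.
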